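# KY FAN'S BEST APPROXIMATION THEOREM BEYOND PSEUDOCONVEXITY: SHARP CONSTANTS AND EXAMPLES

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Ky Fan's best approximation theorem [4] is a metric refinement of Brouwer's fixed point theorem. We study it for sets which are not convex. Let $X$ be a nonempty compact subset of a real Banach space $E$, let $d(z,X)$ be the distance from $z$ to $X$, and let $C\ge1$. We compare the following two properties.

**(F)** For every continuous $f:X\to E$ there is $x\in X$ with $\|x-f(x)\|\le C\,d(f(x),X)$.

**(N)** For every $\varepsilon>0$ there is a continuous $r:E\to X$ with $\|z-r(z)\|\le C\,d(z,X)+\varepsilon$ for all $z\in E$.

Let $\kappa(X)$ and $\rho(X)$ be the infima of the constants $C\ge1$ admissible in (F) and (N) respectively, with value $\infty$ if there are none. Fan's theorem says that $\kappa(X)=1$ for convex $X$. Any finite value of $\kappa(X)$ gives the fixed point property.

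JOÓ and KASSAY [7, Section 2] obtained (F) with $C=1$, in the Chebyshev (maximum) norm, for the compact subsets of $\mathbb R^n$ which are convex in the sense of JOÓ–STACHÓ [8]. Their method is to place on $X$ a pseudoconvex structure for which the distance functions are quasiconvex. They point out that the Euclidean norm is not quasiconvex for the Joó–Stachó structure. This raises two questions. What is left of their theorem in the Euclidean norm? And how much of (F) can their method reach, if every pseudoconvex structure is allowed and quasiconvexity is required only up to a constant?

Section 1 answers the first question. For Joó–Stachó convex compact sets of dimension at most $k$ in $\ell_q^n$, $1\le q<\infty$, the best constant in (F) is $\min\{n,k+1\}^{1/q}$. We also recall there why the method always proves (N), and why $\kappa\le\rho$. The second question thus leads to asking how much larger than $\kappa$ the constant $\rho$ can be.

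Our main result settles this in both norms. Let $X$ range over the nonempty compact subsets of $\mathbb R^n$, with $n$ unrestricted. For the Euclidean norm,

$$\sup\{\rho(X):\kappa(X)\le C\}=\begin{cases}\dfrac1{\sqrt{2-C^2}},&1\le C<\sqrt2,\\[2mm] \infty,&C\ge\sqrt2,\end{cases}\tag{1}$$

and for the Chebyshev norm,

$$\sup\{\rho(X):\kappa(X)\le C\}=\infty\qquad\text{for every }C>1.\tag{2}$$

So, in high dimension, the Joó–Kassay theorem holds with constant $1+\varepsilon$ on sets where no pseudoconvex structure makes the distance functions quasiconvex, even up to a factor prescribed in advance.

The upper bound in (1) is proved in section 2, for all Hilbert spaces. We show that (F) with $C<\sqrt2$ implies a strong form of the paraconvexity of MICHAEL [11], and then refine his iteration. The closest estimate known to us is that of REPOVŠ–SEMENOV [12, Proposition 3.4]. Combined with our Lemma 2.1 it gives $C^2/(2-C^2)$ in place of the sharp $1/\sqrt{2-C^2}$.

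The examples are the main part of the paper. Section 3 gives a general construction, which rests on MAXWELL's fixed point theorem for symmetric products [10]. In section 4 it yields the lower bound in (1), and a compact set in Hilbert space with $\kappa=\sqrt2$ and $\rho=\infty$. In section 5 it yields (2). The restriction $C>1$ in (2) is necessary, by a theorem of ALIMOV [1] on suns.

Property (N) belongs to the theory of continuous near-best approximation, for which we refer to [2] and [9]. We know of no earlier quantitative converse to the implication (N) $\Rightarrow$ (F).

## 1. Best approximation on pseudoconvex spaces

A *pseudoconvex space* (JOÓ [6]; see also [7, Definition 1.2]) is a topological space $X$ with a convex hull operation $h$ and, for each finite $P\subset X$, a continuous mapping $\psi_P$ of the simplex $\Delta_P$ of probability vectors on $P$ onto $h(P)$. Of its axioms we need only

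$$\psi_P(\lambda)\in h(\{p\in P:\lambda_p>0\})\qquad(\lambda\in\Delta_P).\tag{3}$$

Quasiconvexity of the distance functions, up to a constant $C$, is the following property of a compact set $X\subset E$.

**(Q)** $X$ has a pseudoconvex structure such that $\|x-z\|\le C\max_{p\in P}\|p-z\|$ for all finite $P\subset X$, $x\in h(P)$ and $z\in E$.

The next statement is proved by the usual partition of unity argument (compare HORVATH [5]).

**PROPOSITION 1.1.** *For every $C\ge1$ we have* (Q) $\Rightarrow$ (N) $\Rightarrow$ (F). *In particular $\kappa(X)\le\rho(X)$.*

PROOF. Assume (Q) and let $P$ be a finite $\varepsilon$-net of $X$. Let $\lambda(z)\in\Delta_P$ have coordinates proportional to $(d(z,X)+2\varepsilon-\|z-p\|)_+$. By (3), the continuous mapping $r=\psi_P\circ\lambda$ satisfies $\|z-r(z)\|\le C(d(z,X)+2\varepsilon)$. This gives (N).

Assume (N). By Schauder's theorem, $f\circ r$ has a fixed point $z$ in the closed convex hull of $f(X)$. For $x=r(z)$ we get $\|x-f(x)\|\le C\,d(f(x),X)+\varepsilon$. Now let $\varepsilon\to0$ and use the compactness of $X$. ∎

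The *Joó–Stachó interval* between $x,y\in\mathbb R^n$ consists of two polygonal lines, leading from $x$ and from $y$ to their coordinatewise minimum. Along each line the coordinates are lowered one at a time, from the last to the first. We call a set *JS-convex* if it contains the interval between any two of its points. With this convexity $\mathbb R^n$ is a pseudoconvex space [6].

A box with sides parallel to the axes is JS-convex. So is every subset of such a box which is closed under decreasing the coordinates within the box. Since Chebyshev balls are boxes, compact JS-convex sets satisfy (Q) with $C=1$ in the Chebyshev norm, as in [7, Lemma 2.1]. For the other $\ell_q$ norms we have the following.

**THEOREM 1.1.** *Let $1\le q<\infty$, $k\ge0$ and $m=\min\{n,k+1\}$. Every nonempty compact JS-convex set $X\subset\ell_q^n$ of covering dimension at most $k$ has $\kappa(X)\le m^{1/q}$. Equality holds for one such set.*

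PROOF. Let $f:X\to\mathbb R^n$ be continuous and $\varepsilon>0$. Choose a finite $P\subset X$ such that the open sets

$$U_p=\{x\in X:\|f(x)-p\|<d(f(x),X)+\varepsilon\}\qquad(p\in P)$$

cover $X$. Since $\dim X\le k$, there is a subordinate partition of unity $\lambda:X\to\Delta_P$ with at most $k+1$ nonzero coordinates at each point. Brouwer's theorem for $\lambda\circ\psi_P$ gives $x\in X$ with $x=\psi_P(\lambda(x))$.

Put $z=f(x)$ and $P'=\{p:\lambda_p(x)>0\}$. By (3), $x$ lies in the smallest box containing $P'$. Hence

$$\|x-z\|^q\le\sum_{i=1}^n\max_{p\in P'}|p_i-z_i|^q\le m\,(d(z,X)+\varepsilon)^q.$$

Letting $\varepsilon\to0$ proves the bound.

For equality we may assume $m\ge2$. Take

$$X=\{x\in[0,1]^m:\min_i x_i=0\}\subset\mathbb R^m\subset\mathbb R^n.$$

This set is JS-convex and has dimension $m-1$. For $N>0$ define $f:X\to\mathbb R^m$ by $f_i(x)=(1-Nx_i)_+$. Some coordinate of $x$ vanishes, so $\|x-f(x)\|\ge1$ for all $x\in X$. If some $x_i\ge1/N$, then $d(f(x),X)=0$. Otherwise $\|x\|\le m/N$, and

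$$m^{1/q}d(f(x),X)\le m^{1/q}\min_i f_i(x)\le\|f(x)\|\le(1+m/N)\,\|x-f(x)\|.$$

Letting $N\to\infty$ gives $\kappa(X)\ge m^{1/q}$. ∎

In particular, every Joó–Stachó interval satisfies (F) with $C=\sqrt2$ in the Euclidean norm, whatever the value of $n$. This is also the constant at which (1) becomes infinite.

## 2. A converse in Hilbert spaces

In this section $E$ is a Hilbert space and $X\subset E$ is nonempty and compact.

**LEMMA 2.1.** *Suppose that $X$ satisfies* (F) *with $C=\sqrt{1+\alpha^2}$, $\alpha>0$. If $y=\sum\lambda_pp$ is a convex combination of points of $X$, then*

$$d(y,X)^2\le\alpha^2\sum\lambda_p\|p-y\|^2.\tag{4}$$

PROOF. Take $y$ as the origin and apply (F) to $f(x)=-x/\alpha^2$. We obtain $x\in X$ such that

$$(1+\alpha^2)\|x\|^2\le\|x+\alpha^2p\|^2\qquad\text{for all }p\in X.$$

This is the same as $\|x\|^2\le2\langle x,p\rangle+\alpha^2\|p\|^2$. Averaging with the weights $\lambda_p$ removes the inner product and gives (4). ∎

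**THEOREM 2.1.** *Suppose that $X$ satisfies* (F) *with $1\le C<\sqrt2$, and let $R>1/\sqrt{2-C^2}$. Then there is a continuous retraction $r:E\to X$ with $\|z-r(z)\|\le R\,d(z,X)$ for all $z\in E$.*

PROOF. Increasing $C$ slightly, we may assume that $\alpha=\sqrt{C^2-1}>0$. Put $\gamma=R/\sqrt{1+\alpha^2R^2}$. Then $\gamma>1$ and $\alpha\gamma<1$. Write $d(z)=d(z,X)$.

The open sets $\{z\notin X:\|z-p\|<\gamma d(z)\}$, $p\in X$, cover $E\setminus X$. Let $(\lambda_p)$ be a locally finite partition of unity subordinate to them. Put $g(z)=\sum\lambda_p(z)p$ off $X$ and $g(z)=z$ on $X$. Since $\|g(z)-z\|\le\gamma d(z)$, the mapping $g$ is continuous on $E$.

For $z\notin X$ let $\sigma^2=\sum\lambda_p(z)\|p-g(z)\|^2$. Then

$$\|z-g(z)\|^2+\sigma^2=\sum\lambda_p(z)\|z-p\|^2\le\gamma^2d(z)^2,$$

while (4) gives $d(g(z))\le\alpha\sigma\le\alpha\gamma\,d(z)$. By the Cauchy–Schwarz inequality,

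$$\|z-g(z)\|+R\,d(g(z))\le\sqrt{1+\alpha^2R^2}\;\gamma\,d(z)=R\,d(z).\tag{5}$$

The iterates of $g$ satisfy $d(g^k(z))\le(\alpha\gamma)^kd(z)$ and $\|g^{k+1}(z)-g^k(z)\|\le\gamma(\alpha\gamma)^kd(z)$. They therefore converge, uniformly on bounded sets, to a continuous retraction $r$ onto $X$. Summing (5) along the orbit of $z$ gives $\|z-r(z)\|\le R\,d(z)$. ∎

## 3. Twisted families of sets

To separate $\kappa$ from $\rho$ we need a proof of (F) which does not pass through (N). Let $SP^m(X)$ be the space of unordered $m$-tuples of points of $X$, repetitions allowed, with the quotient topology from $X^m$.

**DEFINITION 3.1.** A *multiple $C$-projection* onto $X\subset E$ is a continuous mapping $T:E\to SP^m(X)$, for some $m$, such that $\|z-x\|\le C\,d(z,X)$ for every $z\in E$ and every member $x$ of $T(z)$.

**LEMMA 3.1.** *If $E$ is finite-dimensional and the compact set $X\subset E$ admits a multiple $C$-projection, then* (F) *holds with the constant $C$.*

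PROOF. MAXWELL's theorem [10] states, in the case of an acyclic compact polyhedron $Y$, that every continuous mapping $Y\to SP^m(Y)$ has a point which is a member of its own image. Take for $Y$ a cube containing $f(X)$, and map $z\in Y$ to the tuple obtained by applying $f$ to the members of $T(z)$. We get $z=f(x)$ for a member $x$ of $T(z)$, and this $x$ satisfies (F). ∎

The next lemma is a metric version of the Borel construction. A set with a finite symmetry group is carried slowly over a large base, so that going round loops of the base applies the symmetries. The symmetric copies of one projection then fit together into a multiple projection. In our applications, a single-valued projection will be forced to pass near a point fixed by all the symmetries.

Let $V$ be a finite-dimensional coordinate space with the Euclidean or the Chebyshev norm. Products of such spaces are given the norm of the same type. Let a finite group $G$ act smoothly and freely on a compact smooth manifold $S$ without boundary. A mapping defined on $S$ is *invariant* if it is constant on the orbits.

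**LEMMA 3.2.** *Let $F_u\subset V$ $(u\in S)$ be nonempty compact sets, let $C\ge1$ and $d_0,D,\delta>0$, and let $w_*:S\to V$ be continuous and invariant, with $d(w_*(u),F_u)\le d_0$ for all $u$. Suppose that*

(6) *the mapping $u\mapsto F_u$ is invariant, and is Lipschitz for the Hausdorff distance;*

(7) *there is a continuous $s:S\times V\to V$ with $s(u,w)\in F_u$ and $\|w-s(u,w)\|\le C\,d(w,F_u)$;*

(8) *if $x:S\to V$ is continuous and invariant and $d(x(u),F_u)\le\delta$ for all $u$, then $\|x(u)-w_*(u)\|\ge D$ for some $u$.*

*Then for every $C'>C$ there are $N$ and a compact set $X\subset\mathbb R^N\times V$ which admits a multiple $C'$-projection and has $\rho(X)\ge D/d_0$.*

Note that $s$ is not required to be invariant.

PROOF. Embed the manifold $B=S/G$ smoothly in some $\mathbb R^N$, and let $\pi:S\to B$ be the covering map. Take a tubular neighbourhood $U$ of $B$ with its smooth retraction $\nu:U\to B$. Take a smooth $t:\mathbb R^N\to[0,1]$ which equals $1$ on $B$ and has compact support in $U$. Let $Q$ be a cube, with sides parallel to the axes, containing this support. Define

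$$\Phi_\theta=t(\theta)F_u\quad\text{if }\theta\in U,\ \pi(u)=\nu(\theta);\qquad\Phi_\theta=\{0\}\quad\text{if }\theta\notin U.$$

By (6) this family is well defined and locally Lipschitz. Let $\ell$ be a Lipschitz constant for it on $Q$. Choose $\Lambda>0$ so large that $C(1+\ell/\Lambda)\le C'$ and $\ell D/\Lambda\le\delta$. We show that the compact set

$$X=\{(\Lambda\theta,x):\theta\in Q,\ x\in\Phi_\theta\}$$

has the two stated properties.

Given $z=(\zeta,w)$, let $\Lambda\theta$ be the coordinatewise nearest point of $\Lambda Q$ to $\zeta$. If $t(\theta)>0$, let $T(z)$ consist of the $|G|$ points

$$\bigl(\Lambda\theta,\ t(\theta)\,s(u,w/t(\theta))\bigr),\qquad u\in\pi^{-1}(\nu(\theta)).$$

If $t(\theta)=0$, let it consist of $|G|$ copies of $(\Lambda\theta,0)$. The mapping $T$ is continuous where $t(\theta)>0$ because $\pi$ is a covering. It is continuous where $t(\theta)=0$ because the sets $F_u$ are uniformly bounded.

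Each member $(\Lambda\theta,x)$ of $T(z)$ satisfies $\|w-x\|\le C\,d(w,\Phi_\theta)$. For any $(\Lambda\theta',x')\in X$ we have

$$d(w,\Phi_\theta)\le\|w-x'\|+\ell\|\theta-\theta'\|\le(1+\ell/\Lambda)\,\|(\Lambda\theta-\Lambda\theta',\,w-x')\|.$$

Consequently

$$\|z-(\Lambda\theta,x)\|\le C'\|(\zeta-\Lambda\theta,\ \Lambda\theta-\Lambda\theta',\ w-x')\|\le C'\|z-(\Lambda\theta',x')\|.$$

The last step holds because corresponding coordinates of $\zeta-\Lambda\theta$ and $\Lambda\theta-\Lambda\theta'$ never have opposite signs. Thus $T$ is a multiple $C'$-projection.

Suppose now that $\rho(X)<D/d_0$. The points $z(u)=(\Lambda\pi(u),w_*(u))$ lie within $d_0$ of $X$. So there is a continuous mapping $r$ into $X$ with $\|z(u)-r(z(u))\|<D$ for all $u$. Write $r(z(u))=(\Lambda\theta(u),x(u))$. Then $x$ is continuous and invariant, and $\|x(u)-w_*(u)\|<D$ for all $u$. Also

$$d(x(u),F_u)\le\ell\,\|\theta(u)-\pi(u)\|\le\ell D/\Lambda\le\delta.$$

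This contradicts (8). ∎

## 4. The example for the Euclidean norm

Fix $0<\alpha<1$ and $0<a<1/2$, and put

$$\mu=\sqrt{1-\alpha^2},\qquad\beta=\mu/\alpha,\qquad\tau=\beta^3a^2/2.$$

Choose an odd prime $m$ with $\tau\sqrt m\ge1$. For $y=(h,\xi)\in\mathbb R\times\mathbb R^m$ let

$$\eta(y)=\beta^2(h^2-a^2)-\|\xi_+\|^2,$$

where $\xi_+$ is the coordinatewise positive part. Define

$$K=[0,1]\times[-\tau,\beta]^m,\qquad F=\{y\in K:\eta(y)\le0\}.$$

The set $F$ is invariant under permutations of the coordinates of $\xi$. In the coordinates $(h,-\xi)$ it is JS-convex, so the example will be a twisted family of Joó–Stachó convex sets.

**LEMMA 4.1.** *For every $C>\sqrt{1+\alpha^2}$ there is a continuous $s_0:\mathbb R^{1+m}\to F$ with $\|w-s_0(w)\|\le C\,d(w,F)$ for all $w$.*

PROOF. We first push $K$ into $F$ along the unit vector $v=(-\mu,\alpha,0,\dots,0)$. Let $y=(h,\xi)\in K\setminus F$ and $e=\sqrt{\eta(y)}$. From $\beta^2h^2\ge e^2+\beta^2a^2$ and $h\le1$ we obtain

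$$\beta h\ge e+\beta a^2/2.\tag{9}$$

For $0\le t\le\alpha e$ we have $\mu t\le\mu^2h<h$. Hence $\eta(y+tv)$ is strictly decreasing in $t$ on this interval.

As $t$ goes from $0$ to $\alpha e$, the term $\beta^2h^2$ of $\eta$ decreases by

$$2\beta h\mu^2e-\mu^4e^2\ge(1-\alpha^4)e^2+\beta a^2\mu^2e,$$

where we used (9) and $2\mu^2-\mu^4=1-\alpha^4$. The function $x\mapsto x_+^2$ is convex and $\xi_1\ge-\tau$, so the term $\|\xi_+\|^2$ increases by at least

$$(\alpha^2e-\tau)_+^2\ge\alpha^4e^2-2\tau\alpha^2e=\alpha^4e^2-\beta a^2\mu^2e.$$

Altogether $\eta$ decreases by at least $e^2$. So there is a unique $t(y)\in(0,\alpha e]$ with $\eta(y+t(y)v)=0$. The point $y+t(y)v$ lies in $K$: its first coordinate is in $[0,1]$, and then $\eta=0$ forces the others to be at most $\beta$. Hence it lies in $F$.

Put $t(y)=0$ on $F$. Then

$$0\le t(y)\le\alpha\sqrt{\eta_+(y)}\qquad(y\in K),\tag{10}$$

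and $t$ is continuous, by (10) and the uniqueness just noted.

Choose $0<\lambda<1$ with $1+\alpha^2/\lambda\le C^2$. For fixed $w$, the function $\|w-y\|^2+\lambda\eta_+(y)$ of $y$ is the maximum of two strictly convex functions, because $\|\xi\|^2-\lambda\|\xi_+\|^2$ is strictly convex. It has a unique minimizer $y=y(w)$ on $K$, which therefore depends continuously on $w$. Comparison with the points of $F$ gives

$$\|w-y\|^2+\lambda\eta_+(y)\le d(w,F)^2.$$

Put $s_0(w)=y+t(y)v$. By (10) and the Cauchy–Schwarz inequality,

$$\|w-s_0(w)\|\le\|w-y\|+\alpha\sqrt{\eta_+(y)}\le\sqrt{1+\alpha^2/\lambda}\;d(w,F).\qquad∎$$

**THEOREM 4.1.** *Let $1<C<\sqrt2$ and $M<1/\sqrt{2-C^2}$. There is a compact set $X$ in a finite-dimensional Euclidean space which admits a multiple $C$-projection and has $\rho(X)>M$. In particular $\kappa(X)\le C$.*

PROOF. Choose $\alpha$ with $\sqrt{1+\alpha^2}<C$ and $1/\mu>M$. Then choose $a$ so small that $(1-2a)/(\mu+\tau)>M$.

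Let $y_*=(1,-\tau,\dots,-\tau)$. The point $(\alpha^2,\alpha\mu,-\tau,\dots,-\tau)$ belongs to $F$, so

$$d(y_*,F)\le\sqrt{\mu^4+(\alpha\mu+\tau)^2}\le\mu+\tau.\tag{11}$$

Let $\Pi$ be the plane of the points $(h,c,\dots,c)$, and consider such a point in $F$. If $c\le0$, then $h\le a$. If $c>0$, its distance from $y_*$ is at least $\tau\sqrt m\ge1$. In both cases the distance from $y_*$ is at least $1-a$. By compactness there is $\delta>0$ such that

$$y\in\Pi,\quad d(y,F)\le\delta\quad\Longrightarrow\quad\|y-y_*\|\ge1-2a.\tag{12}$$

Let $S$ be the Stiefel manifold of orthonormal frames $u=(u_1,\dots,u_m)$ in $\mathbb R^{2m}$. The group $G=\mathbb Z_m$ acts freely on it by cyclic permutation of the vectors. Put $V=\mathbb R\times\mathbb R^{2m}$, and let $J_u(h,\xi)=(h,\sum\xi_iu_i)$. This is a linear isometry into $V$; denote its adjoint by $J_u^*$. Take $s_0$ from Lemma 4.1 for a constant $C_0$ with $\sqrt{1+\alpha^2}<C_0<C$, and set

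$$F_u=J_uF,\qquad w_*(u)=J_uy_*,\qquad s(u,w)=J_u\,s_0(J_u^*w).$$

Then $w_*$ is invariant, (6) holds, and (11) allows $d_0=\mu+\tau$. Condition (7) holds with $C_0$, since

$$\|w-J_uy\|^2=\|w-J_uJ_u^*w\|^2+\|J_u^*w-y\|^2.$$

To verify (8), let $x$ be as described there and put $y(u)=J_u^*x(u)=(h(u),\xi(u))$. Then $d(y(u),F)\le\delta$, and a cyclic permutation of $u$ permutes the coordinates of $\xi(u)$ in the same way.

Suppose that $y(u)\notin\Pi$ for all $u$. Subtracting from $\xi(u)$ the mean of its coordinates and normalizing, we get an equivariant mapping of $S$ into a sphere of dimension $m-2$. The action on this sphere is free because $m$ is prime. DOLD's theorem [3] says that, for a nontrivial finite group, there is no equivariant mapping from a $k$-connected space to a free paracompact space of dimension at most $k$. Since $S$ is $(m-1)$-connected, we have a contradiction.

Hence $y(u)\in\Pi$ for some $u$, and (12) gives

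$$\|x(u)-w_*(u)\|\ge\|y(u)-y_*\|\ge1-2a.$$

So (8) holds with $D=1-2a$. The theorem now follows from Lemmas 3.2 and 3.1. ∎

Theorems 2.1 and 4.1 together prove (1). In infinite dimension, a single set shows that Theorem 2.1 fails at the endpoint.

**COROLLARY 4.1.** *The space $\ell_2$ contains a compact set $X$ with $\kappa(X)=\sqrt2$ and $\rho(X)=\infty$.*

PROOF. By Theorem 4.1 there are compact sets $X_k$ in Euclidean spaces $E_k$ which admit multiple $\sqrt2$-projections and have $\rho(X_k)\ge k$. After translating and scaling, $0\in X_k$ and $\operatorname{diam}X_k\le2^{-k}$. Let $X=\prod X_k$, a compact subset of the Hilbert sum $E$ of the spaces $E_k$.

For $z\in E_k$ we have $d(z,X)=d(z,X_k)$. Taking the $k$-th component of $r$ in (N), we see that $\rho(X)\ge\rho(X_k)$. Thus $\rho(X)=\infty$, and $\kappa(X)\ge\sqrt2$ by Theorem 2.1.

Let $P_n$ be the orthogonal projection onto $E_1\oplus\dots\oplus E_n$. Taking all combinations of members of the tuples for $X_1,\dots,X_n$, we get a multiple $\sqrt2$-projection of this subspace onto $P_nX\subset X$. For a continuous $f:X\to E$, Lemma 3.1 gives $x_n\in P_nX$ with

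$$\|x_n-P_nf(x_n)\|\le\sqrt2\,d(P_nf(x_n),P_nX)\le\sqrt2\,d(f(x_n),X).$$

The projections $P_n$ tend to the identity uniformly on $f(X)$. So any cluster point of $(x_n)$ satisfies (F) with $C=\sqrt2$. ∎

## 5. The example for the Chebyshev norm

In this section every norm is the maximum norm. The construction uses the following feature of this norm: after each coordinate has been duplicated, the unit sphere can be contracted inside the new unit sphere. We repeat the duplication many times, letting a small increase of one extra coordinate pay for each step.

Fix $\varepsilon>0$ and an integer $L>1/\varepsilon$, and let $\Omega=\{-1,1\}^L$. A *$j$-block* is a subset of $\Omega$ obtained by fixing $\omega_1,\dots,\omega_j$; for $j\ge L$ the $j$-blocks are the single points. Let $W_j$ be the space of functions $\xi\in\mathbb R^\Omega$ which are constant on $j$-blocks. Put

$$Z_j=\{\xi\in W_j:\|\xi\|=1\}\quad(0\le j<L),\qquad Z_L=[-1,1]^\Omega.$$

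These sets increase with $j$, so

$$F=\{(h,\xi):0\le h\le L\varepsilon,\ \xi\in Z_{\lfloor h/\varepsilon\rfloor}\}$$

is compact.

Let $n=2^L+1$, and let $S$ be the Euclidean unit sphere of $\mathbb R^n$ with the antipodal action. For $u\in S$ put $\bar u=u/\|u\|$. In $V=\mathbb R\times(\mathbb R^n)^\Omega$ define

$$J_u(h,\xi)=\bigl(h,(\xi(\omega)\bar u)_{\omega\in\Omega}\bigr),\qquad F_u=J_uF.$$

Since $Z_j=-Z_j$, this family satisfies (6).

**LEMMA 5.1.** *The family $(F_u)$ satisfies* (7) *with the constant $(1+\varepsilon)(1+2\varepsilon)$.*

PROOF. Let $w=(w_0,(w_\omega))\in V$ and $d=d(w,F_u)$, a continuous function of $(u,w)$. If $d=0$, put $s(u,w)=w$. Continuity at such points will follow from the estimate in (7). So assume $d>0$ and put $R=(1+\varepsilon)d$.

Let $J_u(h^*,\xi^*)$ be a nearest point of $F_u$ to $w$, and let $j^*=\lfloor h^*/\varepsilon\rfloor$. This point is used only in the verification; the definition of $s$ does not depend on it.

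For $\omega\in\Omega$ let

$$[a(\omega),b(\omega)]=\{c\in[-1,1]:\|w_\omega-c\bar u\|\le R\}.$$

The defining inequality is convex in $c$ and is strict at $c=\xi^*(\omega)$. Hence the interval is nonempty and its endpoints depend continuously on $(u,w)$. Its length is at most $2R$.

For integers $j\ge0$, let $a_j(\omega)$ be the maximum of $a$, and $b_j(\omega)$ the minimum of $b$, on the $j$-block containing $\omega$. Let $\sigma_j(\omega)=\omega_{j+1}$ for $j<L$, and $\sigma_j=0$ for $j\ge L$. Define $a_t,b_t,\sigma_t$ for real $t\ge0$ by linear interpolation between consecutive integers.

We take for $t$ the mean value of $\lfloor h/\varepsilon\rfloor$ over $w_0+d\le h\le w_0+R$. It depends continuously on $(u,w)$. Since $h^*\le w_0+d$,

$$j^*\le\lfloor t\rfloor\le\lceil t\rceil\le\lfloor(w_0+R)/\varepsilon\rfloor.\tag{13}$$

As $\xi^*\in W_{j^*}$, it follows that

$$a\le a_t\le\xi^*\le b_t\le b.\tag{14}$$

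Put $\chi=\min\{1,(2R-1)_+\}$ and define $s(u,w)=J_u(h,\xi)$, where

$$h=\min\{L\varepsilon,\ w_0+(1+2\varepsilon)R\},\qquad\xi=\min\bigl\{b_t,\ \max\{a_t,\ a_t+b_t+\chi\sigma_t\}\bigr\}.$$

This is continuous in $(u,w)$. We have $w_0-d\le h^*\le h\le w_0+(1+2\varepsilon)R$, and $a\le\xi\le b$ by (14). Therefore $\|w-s(u,w)\|\le(1+2\varepsilon)R$, which is the required estimate.

It remains to show that $(h,\xi)\in F$. Clearly $\|\xi\|\le1$, which suffices if $h=L\varepsilon$. Suppose then that $k=\lfloor h/\varepsilon\rfloor<L$, so that $h=w_0+(1+2\varepsilon)R$.

If $\chi=0$, then $\xi\in W_{\lceil t\rceil}$, and $\lceil t\rceil\le k$ by (13). If $\chi>0$, then $\xi\in W_{\lceil t\rceil+1}$. In this case $R>1/2$, so $h>w_0+R+\varepsilon$ and $\lceil t\rceil+1\le k$. In both cases $\xi\in W_k$.

Since $j^*\le k<L$, the function $\xi^*$ equals $1$ or $-1$ on some $j^*$-block $A$. Suppose it equals $1$; the other case is symmetric. By (14), on $A$ we have $b_t=b=1$ and $a_t\ge\max\{-1,1-2R\}$. Hence

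$$a_t+b_t\ge\max\{0,2-2R\}\ge1-\chi\qquad\text{on }A.$$

If $\chi=0$, this gives $\xi=1$ on $A$. If $\chi>0$, then $\sigma_t$ is a convex combination of coordinates $\omega_i$ with $j^*<i\le k$. So $\sigma_t=1$ at some point of $A$, and $\xi=1$ there. Thus $\|\xi\|=1$ and $\xi\in Z_k$. ∎

**THEOREM 5.1.** *For every $C>1$ and every $M\ge1$ there is a compact set $X$ in a finite-dimensional space with the Chebyshev norm such that $\kappa(X)\le C$ and $\rho(X)>M$. In particular, no pseudoconvex structure on $X$ satisfies* (Q) *with the constant $M$.*

PROOF. Choose $\varepsilon$ with $(1+\varepsilon)(1+2\varepsilon)<C$, and then $L$ with $D=L\varepsilon-1>M$. Take $w_*(u)=0$, $d_0=1$ and $\delta=1/(2n)$. The choice of $d_0$ is admissible because $F$ contains the point with $h=0$ and $\xi\equiv1$. In view of Lemmas 5.1, 3.2 and 3.1 and Proposition 1.1, only (8) has to be checked.

Let $x(u)=(x_0(u),(x_\omega(u)))$ be continuous and even, with $d(x(u),F_u)\le\delta$. The mapping

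$$u\mapsto(\langle x_\omega(u),u\rangle)_{\omega\in\Omega}$$

from $S$ to $\mathbb R^{n-1}$ is odd. By the Borsuk–Ulam theorem it vanishes at some $u$. For this $u$ take $(h,\xi)\in F$ with $\|x(u)-J_u(h,\xi)\|\le\delta$. Since $\langle\bar u,u\rangle\ge1$,

$$|\xi(\omega)|\le|\langle\xi(\omega)\bar u-x_\omega(u),\,u\rangle|\le n\delta<1\qquad(\omega\in\Omega).$$

Thus $\xi$ belongs to no $Z_j$ with $j<L$, and so $h=L\varepsilon$. It follows that $\|x(u)\|\ge L\varepsilon-\delta\ge D$. ∎

REMARK. Theorem 5.1 is false for $C=1$. Suppose that $\kappa(X)=1$, fix $z$, apply (F) to $f(x)=x+t(z-x)$, and let $t\to\infty$. We obtain a point $x\in X$ which is a nearest point to every point of the ray from $x$ through $z$. Thus $X$ is a *sun*. ALIMOV [1] proved that a sun in a finite-dimensional (BM)-space, in particular in $\ell_\infty^n$, satisfies (N) with $C=1$. So $\kappa(X)=1$ implies $\rho(X)=1$ in $\ell_\infty^n$, and Theorem 5.1 shows that this implication has no approximate form which is uniform in $n$.

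By Theorem 2.1, a compact subset of a Euclidean space with $\kappa(X)<\sqrt2$ is a retract of that space, and hence is contractible. Theorem 4.1 shows that the metric estimate for the retraction cannot be improved. We do not know whether there are noncontractible compact sets in Euclidean spaces with $\kappa(X)$ arbitrarily close to $\sqrt2$.
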